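\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,sectsty}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allsectionsfont{\sffamily}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
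\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CE}{\textsf{CE}}
\newcommand{\RAMS}{\textsf{RAMS}}
\newcommand{\xce}{x^{\mathsf{CE}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Dev}{\mathrm{Dev}}

\title{\sffamily\bfseries Beyond Hindsight: Near-Optimal Online Linear Programming Can Require Deliberate Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear programming with a known i.i.d.\ request distribution, the Certainty Equivalent (\CE) heuristic has regret $\tilde O(T^{\gamma})$ on gap-free distributions, where $\gamma=\frac12-\frac1{2(1+\beta)}$ and $\beta$ is a lower H\"older parameter (Chen and Wang, 2025). This rate is optimal in the worst case. We ask whether \CE, or the simulation-based policy \RAMS, is also near-optimal on each individual instance.

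Neither is. For every $\beta>0$ we construct one gap-free distribution with two resources and bounded conditional densities with the following property. For every large $T$ there is a non-degenerate capacity at which the optimal regret is polylogarithmic, while \CE, the Bayes Selector and \RAMS{} with any number of simulations all have regret $\tilde\Omega(T^\gamma)$. Thus \CE{} can reach its worst-case rate on an easy instance.

The lower bound covers every policy that makes few \emph{deliberate mistakes}, meaning decisions that contradict both \CE{} and an almost certain verdict of the hindsight optimum. We determine the exponent of the number of such mistakes that can be needed. Suppose the conditional reward CDFs are $\nu$-H\"older. Every policy with polylogarithmic regret makes $\tilde O(T^{1/(1+\nu)})$ deliberate mistakes. Conversely, for every $\kappa<1/(1+\nu)$ there are gap-free instances with polylogarithmic optimal regret on which making at most $T^\kappa$ of them forces polynomial regret.

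\bigskip
\noindent\textit{Key Words}: Online Linear Programming, Certainty Equivalent Heuristic, Hindsight Optimization, Regret Lower Bound, Instance Optimality, Network Revenue Management
\end{abstract}

\section{Introduction}

In online linear programming (OLP), $T$ random requests arrive one at a time. Each offers a reward in exchange for a bundle of resources, and must be accepted or rejected on the spot. The model contains the multisecretary problem and quantity-based network revenue management. A policy is judged by its regret, the expected reward it loses against the hindsight optimum.

The best known policies take their advice from one of two relaxations. The \textsf{certainty equivalent} (\CE) heuristic re-solves the fluid problem, and its refinements adjust its acceptance probabilities by about $\sqrt{\log n/n}$ when $n$ periods remain \citep{BKK,JMZ}. The \textsf{Bayes Selector} \citep{VB} and \RAMS{} \citep{BKK} instead ask what a clairvoyant would do with the current request.

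\citet{CW} proved that \CE{} needs no refinement on a broad class of gap-free distributions. Suppose that, given the bundle, the reward is supported on an interval starting at zero, and each subinterval of length $x$ has probability between $c_\beta x^{1+\beta}$ and $c_\nu x^\nu$. Then \CE{} has regret $\tilde O(T^\gamma)$ at every capacity, where
\[
\gamma\triangleq\frac12-\frac1{2(1+\beta)} .
\]
Some instances in the class force regret of this order on every policy. A worst-case match of this kind says little about the other instances. Chen and Wang close by asking for one algorithm that is near-optimal on all OLP instances, and they name \RAMS{} as a candidate. We study the instance-by-instance form of their question.
\begin{enumerate}
\item[\textit{(i)}] \textit{If an instance admits a policy with polylogarithmic regret, must \CE, a small adjustment of \CE, or \RAMS{} come close to it?}
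\end{enumerate}
There is reason to expect so. The standard i.i.d.\ examples on which \CE{} fails have several optimal dual solutions, which gap-free distributions rule out, and hindsight-based policies repair those examples. We show that the answer is nevertheless no, with two resources and inside the gap-free class.

\paragraph{Lower bound contribution.}
For each $\beta>0$ we construct a single gap-free distribution and, for every large $T$, a capacity at which the optimal regret is polylogarithmic but \CE, the Bayes Selector and \RAMS{} have regret $\tilde\Omega(T^\gamma)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:policies}). The fluid problem is non-degenerate and its dual solution is unique. So the exponent of Chen and Wang cannot be lowered even on instances that are known to be easy. As $\beta\to\infty$, the exponent of the separation tends to $1/2$. Table~\ref{tab} compares this with earlier separations.

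\begin{table}[h]
\centering\small
\caption{Examples in which standard policies are polynomially worse than the best online policy.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Requests & Fluid dual & Policies shown to fail\\
\midrule
\citet{BW} & stationary, discrete & not unique & \CE\\
\citet{BKK} & i.i.d., with a gap & not unique & \CE\\
\citet{CCG} & correlated & -- & \CE, Bayes Selector\\
This work & i.i.d., gap-free & unique & \CE, Bayes Selector, \RAMS\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Insights on hindsight.}
These policies fail for a common reason. Call a decision a \emph{deliberate mistake} if it differs from the \CE{} decision and is also known, with overwhelming probability, to be the worse action in hindsight. On our instances every good policy must make many deliberate mistakes. The number is governed by the upper H\"older parameter $\nu$, which does not affect the rate in the bound of Chen and Wang. More than $T^\kappa$ mistakes can be necessary for every $\kappa<1/(1+\nu)$ (Theorem~\ref{thm:many}), and this threshold is exact (Proposition~\ref{prop:converse}). For small $\nu$, a good policy may thus have to overrule the clairvoyant $T^{0.99}$ times. Its inventory must also leave the fluid path by as much, far beyond a square-root safety stock.

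\paragraph{Analytical methodology.}
Our instances offer two ways to cancel demand fluctuations. The first uses rare requests and stops working near the end of the horizon. The second keeps working, but consumes a reserve that can be built cheaply only at a slow rate. We show that the hindsight problem gives no reason to build the reserve until it is too late, and that no policy can recover afterwards. The proofs need only LP duality and standard concentration inequalities.

\subsection{Related Literature}

\paragraph{Analysis of \CE.}
Bounded or logarithmic regret under regularity conditions is due to \citet{Lueker}, \citet{JK}, \citet{LY}, \citet{BBP} and \citet{Bray}. \citet{CW} replace the fluid conditions by distributional ones and argue that dual uniqueness decides whether \CE{} deteriorates. Our examples show that dual uniqueness at the given capacity, even together with their distributional assumption, does not keep \CE{} close to the best online policy. We use the observation of \citet{JK} that re-solving makes the normalized inventory a martingale.

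\paragraph{Hindsight-based policies.}
\citet{VB} introduced the Bayes Selector and the compensated coupling argument, which we use for Proposition~\ref{prop:converse}. \citet{BKK} introduced \RAMS{} and showed that it inherits the guarantees of reference policies satisfying certain conditions. \citet{Zhang} proves that its exact-expectation version attains the worst-case exponent on a class with random sizes and non-unique duals. These guarantees are uniform over capacities and do not compare the policy with the best one at a given capacity. The closest negative result we know is Example~1 of \citet{CCG}, in which \CE{} and the Bayes Selector lose $\Omega(T)$ against the optimal policy. There the rewards are strongly correlated, and it pays to wait for a signal about future demand. No such signal exists in our setting.

\paragraph{Lower bounds.}
Lower bounds against all policies appear in \citet{AG}, \citet{Bray}, \citet{BKK} and \citet{Zhang,ZhangB}. They identify hard instances, whereas ours must be easy. We borrow two ingredients from them: a rare marginal type becomes costly when the horizon is about the inverse square of its probability \citep{AG}, and a density vanishing at order $\beta$ produces the exponent $\gamma$ \citep{BKK}.

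\subsection{Organization}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:why} explains the mechanism and constructs the instances. Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\section{Problem Formulation}\label{sec:setup}

\subsection{Model}
An instance $(F,\bb,T)$ consists of a request distribution, a capacity vector $\bb\in\RR^m_{\ge0}$ and a horizon, all known in advance. The requests $(\ba_t,r_t)$, $t=1,\dots,T$, are i.i.d.\ with law $F$. A policy $\pi$ chooses $x_t\in\{0,1\}$ after seeing request $t$, possibly at random. The inventory $\bb_t=\bb_{t-1}-\ba_tx_t$ starts at $\bb_0=\bb$ and must stay non-negative. Let $\cH_t$ be the history through period $t$, including the policy's randomization. Define
\[
V_t(\bb')\triangleq\max\Big\{\sum_{j>t}r_jx_j:\ \sum_{j>t}\ba_jx_j\le\bb',\ x_j\in[0,1]\Big\}
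=\min_{\bl\ge0}\Big\{\bl^\top\bb'+\sum_{j>t}(r_j-\ba_j^\top\bl)^+\Big\}.
\]
The regret of $\pi$ is $\Reg(\pi)\triangleq\E V_0(\bb)-\E\sum_tr_tx_t$. The dual objective of the fluid instance $(F,\bd)$ is
\[
f_\bd(\bl)\triangleq\bd^\top\bl+\E(r-\ba^\top\bl)^+,\qquad\bl\in\RR^m_{\ge0}.
\]
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$.

\subsection{The Certainty Equivalent Heuristic and Hindsight-Based Policies}
Suppose request $t$ \emph{fits}, that is, $\ba_t\le\bb_{t-1}$. Its hindsight opportunity cost is
\[
\Delta_t\triangleq V_t(\bb_{t-1})-V_t(\bb_{t-1}-\ba_t).
\]
We write $\PP_t$ and $\E_t$ for probability and expectation over the requests after period $t$, with $(\bb_{t-1},\ba_t,r_t)$ held fixed.
\begin{itemize}
\item \CE{} picks a minimizer $\tilde\bl_t$ of $f_{\bb_{t-1}/(T-t)}$, with $\tilde\bl_T=0$, and takes the action $\xce_t=\II\{r_t\ge\ba_t^\top\tilde\bl_t\}$.
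\item The Bayes Selector accepts if $\PP_t(r_t>\Delta_t)$ is larger than $\PP_t(r_t<\Delta_t)$, and rejects if it is smaller.
\item \RAMS{} simulates $K_t\ge1$ futures. It accepts if $r_t$ is above the average of the simulated values of $\Delta_t$, and rejects if it is below. We allow $K_t=\infty$, meaning the threshold $\E_t\Delta_t$; this is the policy of \citet{Zhang}.
\end{itemize}
Ties are broken arbitrarily. When another policy is running, $\xce_t$ denotes the action of \CE{} at \emph{that policy's} inventory.

\subsection{Assumptions}
Our examples satisfy the following special case of Assumption~2.1 of \citet{CW}.

\begin{assumption}[Gap-free with parameters $\beta,\nu$]\label{ass}
There are $m=2$ resources and $\ba\in[\frac12,\frac32]^2$. For every $\ba$ in the support, the conditional law of $r$ is supported on $[0,1]$. There are constants $c_\beta,c_\nu>0$ such that, for all these $\ba$ and all intervals $I\subseteq[0,1]$,
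\[
c_\beta|I|^{1+\beta}\le\PP(r\in I\mid\ba)\le c_\nu|I|^\nu .
\]
\end{assumption}

Our lower bounds restrict a policy only through one of the next two quantities. Put $\delta\triangleq e^{-(\log T)^2}$, which is eventually smaller than every power of $1/T$.

\begin{defn}\label{def:mis}
Request $t$ is \emph{clear-cut} if it fits and
\[
\PP_t\big((2\xce_t-1)(r_t-\Delta_t)\ge\delta\big)\ge1-\delta^2 .
\]
A policy makes a \emph{deliberate mistake} in period $t$ if the request is clear-cut and $x_t\ne\xce_t$. Let $\Mis(\pi)$ be the expected number of deliberate mistakes. The \emph{deviation} of $\pi$ from the fluid path is
\[
\Dev(\pi)\triangleq\max_{t\le T}\E\big\|\bb_t-(1-t/T)\bb\big\|_\infty .
\]
\end{defn}

On a clear-cut request, the fluid relaxation and virtually all hindsight scenarios recommend the same action. A bound on $\Mis(\pi)$ leaves the policy free on every other request. The next lemma is proved in Appendix~\ref{app:mis}.

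\begin{lemma}\label{lem:policies}
Under Assumption~\ref{ass} and for large $T$, \CE{} and the Bayes Selector have $\Mis=0$, and \RAMS{} has $\Mis\le1$ for any numbers $K_t$. A policy with $\PP(x_t\neq\xce_t)\le R/\sqrt{T-t+1}$ for all $t$ has $\Mis\le2R\sqrt T$.
\end{lemma}

\section{Main Results}\label{sec:results}

\subsection{Regret lower bounds on easy instances}

\begin{thm}[Largest possible separation]\label{thm:main}
Fix $\beta>0$ and $p\ge1$. There exist a distribution $F$ satisfying Assumption~\ref{ass} with parameters $\beta$ and $\nu=1$, vectors $\bd_T\in[\frac1{16},\frac32]^2$, and a constant $C$ such that the following hold for every large $T$ and every $\bb$ with $\|\bb-T\bd_T\|_\infty\le\sqrt T$.
\begin{enumerate}[label=(\roman*)]
\item The fluid instance $(F,\bd_T)$ has a unique dual solution, and both of its entries are positive.
\item Some policy has regret at most $(\log T)^C$.
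\item Every policy $\pi$ with $\min\{\Mis(\pi),\Dev(\pi)\}\le\sqrt T(\log T)^p$ satisfies
\[
\Reg(\pi)\ge T^{\frac12-\frac1{2(1+\beta)}}(\log T)^{-C}.
\]
\end{enumerate}
\end{thm}

Part (i) implies that both constraints bind and strict complementary slackness holds. Combining the theorem with Lemma~\ref{lem:policies} answers question \textit{(i)}.

\begin{coro}\label{cor:policies}
On the instances of Theorem~\ref{thm:main}, each of the following earns $\tilde\Omega(T^\gamma)$ less than the optimal online value: \CE; the Bayes Selector; \RAMS{} with any numbers of simulations; and every policy with $\PP(x_t\ne\xce_t)\le\frac12(\log T)^p/\sqrt{T-t+1}$ for all $t$.
\end{coro}

\begin{rmk}\label{rmk:integer}
One can also run the Bayes Selector and \RAMS{} with the binary hindsight problem in place of its LP relaxation. Theorem~\ref{thm:main} and Corollary~\ref{cor:policies} hold for this version of $\Delta_t$ whenever the two initial capacities sum to an odd integer. See Appendix~\ref{app:integer}.
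\end{rmk}

When $\nu<1$, even polynomially more than $\sqrt T$ deliberate mistakes may not be enough.

\begin{thm}[Many deliberate mistakes]\label{thm:many}
Fix $\beta>0$, $\nu\in(0,1)$ and $\kappa<1/(1+\nu)$. There exist a distribution $F$ satisfying Assumption~\ref{ass} with parameters $\beta$ and $\nu$, vectors $\bd_T\in[\frac1{16},\frac32]^2$, and constants $C,\alpha>0$ with the following property. For every large $T$ and every $\bb$ with $\|\bb-T\bd_T\|_\infty\le\sqrt T$, parts (i) and (ii) of Theorem~\ref{thm:main} hold, and every policy satisfies
\[
\min\{\Mis(\pi),\Dev(\pi)\}\le T^\kappa\quad\Longrightarrow\quad\Reg(\pi)\ge T^\alpha .
\]
\end{thm}

In both theorems $F$ is fixed and $\bd_T$ varies with the horizon. The separations also occur in the usual scaling $\bb=T\bd$, along a subsequence.

\begin{prop}\label{prop:fixed}
With a different $F$, Theorems~\ref{thm:main} and~\ref{thm:many} hold with one vector $\bd_T\equiv\bd$, provided that ``every large $T$'' is replaced by ``infinitely many $T$''.
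\end{prop}

\subsection{Tightness}
Theorem~3.1 of \citet{CW} states that, under Assumption~\ref{ass} with $\beta>0$, the regret of \CE{} is $O\big(T^\gamma(\log T)^{(2+\beta)/(2+2\beta)}\big)$ uniformly in $\bb$. Since \CE{} makes no deliberate mistakes, the regret exponent in Theorem~\ref{thm:main} cannot be raised. For $\beta=0$ their bound is $O((\log T)^2)$, so the condition $\beta>0$ is needed. The next result, proved in Appendix~\ref{app:mis}, shows that the exponent in the number of mistakes cannot be raised either.

\begin{prop}\label{prop:converse}
Let $F$ be any bounded request distribution, with any number of resources, such that $\PP(r\in I\mid\ba)\le c_\nu|I|^\nu$ for all intervals $I$, where $\nu\in(0,1]$. For every $\bb$, every $T\ge3$ and every policy,
\[
\Mis(\pi)\le2(1+c_\nu)\,T^{\frac1{1+\nu}}\,\Reg(\pi)^{\frac\nu{1+\nu}} .
\]
\end{prop}

\begin{rmk}
Our lower bounds compare policies on the same instance $(F,\bb,T)$. They do not exclude that \RAMS{} is near-optimal once regret is maximized over capacities and over horizons up to $T$. They are also asymptotic: the powers of $\log T$ are large, and we have not optimized them.
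\end{rmk}

\section{Why Does Following Hindsight Fail?}\label{sec:why}

\subsection{The mechanism}
Every request in our examples consumes
\[
\ba(z)\triangleq(1+z,\,1-z)^\top\quad\text{for some \emph{tilt} } z\in[-\tfrac12,\tfrac12].
\]
Write $\bb_t=(s_t+y_t,\,s_t-y_t)^\top$, and call $s_t$ the \emph{stock} and $y_t$ the \emph{imbalance}. Accepting a request subtracts $(1,z)$ from $(s,y)$, and feasibility reads $|y_t|\le s_t$. A policy can therefore use up its stock only if it brings the imbalance close to zero. The fluid dual solution will be $(\rho/2,\rho/2)$, so that every request has the same fluid price $\rho$.

Here is an informal account for $\nu=1$. The reward density is thin near $\rho$, except for two groups of requests.

\emph{Marginal requests} have tilt $0$ or $\frac12$, rewards very close to $\rho$ on either side, and a small probability $w$. Changing the decision on them costs almost nothing. With $n$ periods left, the imbalance will fluctuate by about $\sqrt n$, and about $wn$ marginal requests are available to cancel this. They suffice until $n$ falls to about $w^{-2}$.

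\emph{Steering requests} are plentiful, have small tilts $\pm\theta$, and pay slightly less than $\rho$. The fluid solution rejects them. They can cancel the fluctuation of the last $w^{-2}$ periods, but each unit of imbalance takes $1/\theta$ units of spare stock. This calls for a reserve of about $1/(\theta w)$.

The only cheap way to collect the reserve is to reject profitable marginal requests, which takes about $1/(\theta w^2)$ periods. It must therefore begin when far more than $w^{-2}$ periods remain. At that time a clairvoyant has no use for a reserve. It already knows the final fluctuation and has enough marginal requests to cancel it in advance. So the rejections that build the reserve are deliberate mistakes.

\subsection{The construction}\label{sec:construction}
We serve the horizons $N\le T<2N$, where $N=2^k$, by a finite family of blocks that we call \emph{level $k$}. From now on $k$ is large in terms of $\beta,\nu,p,\kappa$, and $c,C$ denote positive constants that do not depend on $k$. Let $q\triangleq1/(1+\nu)$. The two theorems differ only in the choice of two numbers $D$ and $A$.
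\begin{description}
\item[Regime I] (Theorem~\ref{thm:main}, $q=\frac12$). Let $D$ be the least power of $16$ with $D\ge k^{4p+24}$, and $A=kD$.
\item[Regime II] (Theorem~\ref{thm:many}, $q>\frac12$). Fix $0<\varepsilon<\min\{\gamma,\frac12(q-\kappa),\frac12(q-\frac12)\}$. Let $D$ be the least power of $16$ with $D\ge N^\varepsilon$, and $A=k^3$.
\end{description}
In both regimes, put
\begin{gather*}
B=(k^6A)^{1/\nu},\qquad n_*=N/D,\qquad n_0=N/D^{1/4},\\
w_0=kAn_*^q/N,\qquad w_1=k^2/\sqrt{n_*},\qquad\eta_0=BN^{-q},\qquad\eta_1=BN^{-1/2}.
\end{gather*}
Let $\underline n$ be the least power of $2$ with $\underline n\ge(2k^3B)^2$. The numbers $A$, $B$ and $\underline n$ are bounded by a power of $k$. The index $\ell$ always ranges over the powers of $2$ in $(\underline n,n_*]$, and we set
\[
u_\ell=A\ell^{q-1},\qquad\theta_\ell=k^2A^{-1}\ell^{1/2-q},\qquad\chi_\ell=B\ell^{-q}.
\]
A \emph{block} with tilt $z$, interval $J$ and mass $\omega$ is the measure of total mass $\omega$ under which $\ba=\ba(z)$ and $r$ is uniform on $J$. Level $k$ with center $\rho$ consists of the following blocks.
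\begin{center}
\begin{tabular}{llll}
\toprule
 & Tilt & Interval & Mass of each block\\
\midrule
Marginal, two for each $i\in\{0,1\}$ & $i/2$ & $\rho\pm[\eta_i,2\eta_i]$ & $w_i$\\
Steering, two for each $\ell$ & $\pm\theta_\ell$ & $\rho-[\chi_\ell,2\chi_\ell]$ & $u_\ell$\\
\bottomrule
\end{tabular}
\end{center}
There are at most $4k$ blocks, and their intervals lie within distance $k^{-3}$ of $\rho$. Substituting the definitions gives
\begin{gather}
w_1\le w_0=o(1),\qquad16n_*\le n_0\le N/2,\qquad\omega\le k^{-4}|J|^\nu\ \text{ for each block},\label{P1}\\
\theta_\ell\le1/k,\qquad\theta_\ell\le\sqrt\ell\,\chi_\ell,\qquad\max\{\eta_0,\theta_\ell\eta_1\}\le D^{-1/2}\chi_\ell,\label{P2}\\
w_1n_0=k^2D^{1/4}\sqrt N,\qquad\theta_{n_*}w_0w_1n_0=k^5D^{-1/4}.\label{P3}
\end{gather}
Two of these relations depend on the regime. The inequality $w_1\le w_0$ is equivalent to $An_*^{q-1/2}\ge kD$, and the mass bound for tilt $\frac12$ is equivalent to $\sqrt D\le AN^{(1-\nu)/2}$. In Regime~I both follow from $A=kD$. In Regime~II they follow from $\varepsilon<(1-\varepsilon)(q-\frac12)$ and $\varepsilon<1-\nu$.

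\begin{defn}\label{def:level}
A distribution $F$ of requests $(\ba(z),r)$ \emph{contains level $k$ at $\rho\in[\frac14,\frac12]$} if
\[
F(z=\tfrac12,\,r>\rho)\ge\tfrac18,\qquad F(r\le\rho)\ge\tfrac18,
\]
and $F$ is the sum of the blocks of level $k$ and a non-negative measure $F'$ with
\begin{equation}\label{thin}
F'(|r-\rho|\le x)\le4k^{3\beta}x^{1+\beta}+1/N\qquad\text{for }0\le x\le k^{-3}.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:exist}
In either regime:
\begin{enumerate}[label=(\alph*)]
\item some $F$ satisfying Assumption~\ref{ass} contains every large level $k$, at $\rho=\frac12-\frac1k$;
\item some $F$ satisfying Assumption~\ref{ass} contains infinitely many levels at $\rho=\frac12$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:exist}.

\section{Proof of the Main Results}\label{sec:proof}

Throughout this section and Appendices~\ref{app:good}--\ref{app:integer}, $F$ satisfies Assumption~\ref{ass} and contains level $k$ at $\rho$, and $N\le T<2N$. Let $z_t$ be the tilt of request $t$. Set
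\[
\bar x_t\triangleq\II\{r_t>\rho\},\qquad e_t\triangleq x_t-\bar x_t,\qquad\bd\triangleq\E[\ba_t\bar x_t],
\]
and let $\|\bb-T\bd\|_\infty\le\sqrt T$. Definition~\ref{def:level} gives $\bd\in[\frac1{16},\frac32]^2$. We measure the inventory against the fluid path by
\[
\bX_t\triangleq\bb_t-(T-t)\bd=(S_t+Y_t,\,S_t-Y_t)^\top .
\]
Thus $S_t=s_t-(T-t)\PP(r>\rho)$ is the \emph{reserve}, and $\|\bX_t\|_\infty=|S_t|+|Y_t|$. Finally, let $t_0\triangleq T-n_0$.

\subsection{Regret decomposition}
We use the standard Lagrangian decomposition at the fluid price. The \emph{loss} of a policy is
\[
\cL\triangleq\cL_0+\rho s_T,\qquad\text{where}\quad\cL_0\triangleq\sum_{t=1}^T|r_t-\rho|\,|e_t| .
\]

\begin{lemma}\label{lem:decomp}
For any policies $\pi$ and $\pi'$, we have $\E\cL^\pi-\E\cL^{\pi'}\le\Reg(\pi)\le\E\cL^\pi$.
\end{lemma}

\begin{proof}
Since $\sum_tx_t=s_0-s_T$, every policy earns $\rho s_0+\sum_t(r_t-\rho)^+-\cL$. Weak duality at $\bl=(\rho/2,\rho/2)$ gives $V_0(\bb)\le\rho s_0+\sum_t(r_t-\rho)^+$, which proves the upper bound. The lower bound holds because $V_0(\bb)$ is at least the reward of $\pi'$.
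\end{proof}

A policy that builds the reserve in time has small loss. It is described in Appendix~\ref{app:good}.

\begin{lemma}\label{lem:good}
Some policy has $\E\cL\le C\underline n$.
\end{lemma}

In contrast, a policy that has no reserve at time $t_0$ cannot recover, whatever it does later.

\begin{lemma}\label{lem:late}
Suppose $h,\theta>0$ satisfy
\begin{equation}\label{hcond}
h\le k^{-3}w_1^{1/(1+\beta)},\qquad\theta w_0w_1n_0\le1/k,\qquad h\theta_\ell\le\chi_\ell+h\theta\ \text{ for all }\ell .
\end{equation}
Then every policy has $\E\cL\ge c\,(h/w_1)\,\PP(S_{t_0}\le w_0n_0)$.
\end{lemma}

\begin{proof}
Since $w_0w_1n_0\ge w_1^2n_*\ge1$, we have $\theta\le\frac12$. Consider the sets of requests
\[
\mathcal U=\{0<r-\rho\le h\},\qquad\mathcal V=\{h|z|>|r-\rho|+h\theta\}.
\]
Both lie in $\{|r-\rho|\le h\}$, whose $F'$-mass is at most $4k^{-3}w_1+1/N\le w_1$ by \eqref{thin}. Neither meets a steering block, and $\mathcal V$ contains no request of tilt $0$. Hence $F(\mathcal U)\le3w_0$ and $F(\mathcal V)\le3w_1$.

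\textbf{Step 1. The imbalance fluctuates.} The variable $z_t\bar x_t$ takes each of the values $0$ and $\frac12$ with probability at least $\frac18$. Let $Q$ be the difference of two independent sums of $n$ copies of it. Then $\E Q^2\ge n/128$ and $\E Q^4\le3n^2$. H\"older's inequality gives $\E|Q|\ge(\E Q^2)^{3/2}(\E Q^4)^{-1/2}$. By the triangle inequality, there is an absolute constant $c_*\in(0,1)$ with
\begin{equation}\label{anti}
\E\Big|y-\sum_{t=1}^nz_t\bar x_t\Big|\ge\tfrac12\E|Q|\ge c_*\sqrt n\qquad\text{for all }y\in\RR,\ n\ge1 .
\end{equation}
Put $n_1=\lfloor(c_*/(6w_1))^2\rfloor\le n_0$ and $t_1=T-n_1$.

\textbf{Step 2. Few decisions can be changed.} If $e_t=-1$, then request $t$ lies in $\mathcal U$ or contributes at least $h$ to $\cL_0$. Also $\sum_{t>t_0}x_t\le s_{t_0}$. Since $|e_t|=e_t+2\II\{e_t=-1\}$,
\begin{equation}\label{count}
\sum_{t>t_0}|e_t|\le s_{t_0}-\sum_{t>t_0}\bar x_t+2\sum_{t>t_0}\II_{\mathcal U}(z_t,r_t)+\frac{2\cL_0}h .
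\end{equation}

\textbf{Step 3. The changed decisions must cancel the fluctuation.} We have $y_{t_1}-\sum_{t>t_1}z_t\bar x_t=y_T+\sum_{t>t_1}z_te_t$ and $|y_T|\le s_T$. Outside $\mathcal V$, $|z|\le|r-\rho|/h+\theta$. Therefore
\[
\Big|y_{t_1}-\sum_{t>t_1}z_t\bar x_t\Big|\le s_T+\sum_{t>t_1}\II_{\mathcal V}(z_t,r_t)+\frac{\cL_0}h+\theta\sum_{t>t_0}|e_t| .
\]
Insert \eqref{count}, use $2\theta\le1$ and $h\le2\rho$, and take expectations given $\cH_{t_0}$. The requests after $t_1$ are independent of $\cH_{t_1}$, so \eqref{anti} applies to the left side. We obtain
\[
c_*\sqrt{n_1}\le\frac2h\,\E[\cL\mid\cH_{t_0}]+3w_1n_1+\theta\,(S_{t_0}+6w_0n_0).
\]
By the choice of $n_1$, we have $3w_1n_1\le c_*\sqrt{n_1}/2$ and $c_*\sqrt{n_1}/2\ge c_*^2/(13w_1)$. On the event $S_{t_0}\le w_0n_0$, the last term is at most $7/(kw_1)$. So $\E[\cL\mid\cH_{t_0}]\ge ch/w_1$ on this event. The lemma follows because $\cL\ge0$.
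\end{proof}

\subsection{Concentration analysis}
It remains to show that the reserve cannot be built without deliberate mistakes. Define the region
\[
\cT\triangleq\{(S,Y):\ |S|\le w_0n_0/8,\ \ |Y|\le w_1n_0/8\}.
\]
Inside $\cT$ and before $t_0$, the hindsight dual prices concentrate among the marginal rewards, so almost every request is clear-cut. The next lemma makes this precise and is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Suppose $t\le t_0$ and $(S_{t-1},Y_{t-1})\in\cT$. Then every request fits, and
\begin{enumerate}[label=(\roman*)]
\item $\E[\ba_t\xce_t\mid\cH_{t-1}]=\bb_{t-1}/(T-t)$;
\item $\PP(\text{request $t$ is not clear-cut}\mid\cH_{t-1})\le6k^2/\sqrt{T-t}$.
\end{enumerate}
\end{lemma}

Let $\tau$ be the first $t\ge0$ with $(S_t,Y_t)\notin\cT$, or $t_0$ if that is earlier.

\begin{lemma}\label{lem:track}
Every policy satisfies
\begin{align}
\E|S_\tau|+\E|Y_\tau|&\le C\big(k^2\sqrt T+\Mis(\pi)\big),\label{track1}\\
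\E|Y_\tau|&\le\sqrt T\,(3+\E\cL).\label{track2}
\end{align}
\end{lemma}

\begin{proof}
Let $\bxi_t=\ba_t\xce_t-\E[\ba_t\xce_t\mid\cH_{t-1}]$. For $1\le t\le\tau$, Lemma~\ref{lem:conc}(i) gives
\[
\bX_t=\Big(1-\frac1{T-t}\Big)\bX_{t-1}-\bxi_t-\frac{\bd}{T-t}-\ba_t(x_t-\xce_t).
\]
Let $\bX'_t$ start at $\bX_0$ and follow this recursion without its last two terms, frozen after $\tau$. The factor in front lies in $[0,1]$, and the $\bxi_t$ are bounded martingale differences. So $\E\|\bX'_t\|_2^2$ grows by at most $C$ per period, and $\E\|\bX'_\tau\|_2\le C\sqrt T$. Moreover,
\[
\|\bX_\tau-\bX'_\tau\|_\infty\le C\log T+\tfrac32\sum_{t\le\tau}\II\{x_t\ne\xce_t\}.
\]
If $x_t\ne\xce_t$, then either the request is not clear-cut or the decision is a deliberate mistake. By Lemma~\ref{lem:conc}(ii), the sum has expectation at most $12k^2\sqrt T+\Mis(\pi)$. This proves \eqref{track1}.

For \eqref{track2}, write
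\[
Y_\tau=Y_0-\sum_{t\le\tau}\big(z_t\bar x_t-\E[z_t\bar x_t]\big)-\sum_{t\le\tau}z_te_t .
\]
Each of the first two terms has mean absolute value at most $\sqrt T$. By \eqref{P2} and $\eta_1\ge T^{-1/2}$, all blocks of level $k$ satisfy $|z|\le\sqrt T|r-\rho|$. By \eqref{thin} and $\beta>0$, the requests that violate this inequality have probability at most $F'(|r-\rho|\le T^{-1/2})\le T^{-1/2}$. Hence $\E\sum_t|z_te_t|\le\sqrt T+\sqrt T\,\E\cL$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:many}}
Take $F$ from Lemma~\ref{lem:exist}(a). Given $T$, let $k=\lfloor\log_2T\rfloor$ and let $\bd_T$ be the vector $\bd$ of level $k$. Note that $\log T\le k\le2\log T$.

\paragraph{Parts (i) and (ii), in both regimes.}
The function $f_\bd$ is convex and differentiable, and its gradient vanishes at $\bl^\star=(\rho/2,\rho/2)$. Near $\bl^\star$, the requests of tilts $0$ and $\frac12$ contribute strictly convex functions of the linearly independent forms $\ba(0)^\top\bl$ and $\ba(\frac12)^\top\bl$. So $f_\bd$ is strictly convex there, and $\bl^\star$ is its only minimizer. Part (ii) follows from Lemmas~\ref{lem:decomp} and~\ref{lem:good}. These lemmas also give, for every policy,
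\begin{equation}\label{regloss}
\Reg(\pi)\ge\E\cL^\pi-(\log T)^C .
\end{equation}

For the lower bounds we will show that
\begin{equation}\label{noreserve}
\PP(S_{t_0}\le w_0n_0)\ge\tfrac12 .
\end{equation}
There are two routes to it. First, $\E|S_{t_0}|\le\Dev(\pi)+\sqrt T$, so Markov's inequality gives \eqref{noreserve} whenever $\Dev(\pi)+\sqrt T\le w_0n_0/2$. Second, $(S_\tau,Y_\tau)\in\cT$ implies $\tau=t_0$. So \eqref{noreserve} also holds whenever
\begin{equation}\label{route2}
\E|S_\tau|\le w_0n_0/32\qquad\text{and}\qquad\E|Y_\tau|\le w_1n_0/32 .
\end{equation}

\paragraph{The lower bound in Regime I.}
By \eqref{P1} and \eqref{P3}, $w_0n_0\ge w_1n_0\ge k^{p+8}\sqrt N$. If $\Dev(\pi)\le\sqrt T(\log T)^p$, the first route applies. If $\Mis(\pi)\le\sqrt T(\log T)^p$, then \eqref{track1} gives \eqref{route2}. Thus \eqref{noreserve} holds.

In this regime all $\theta_\ell$ are equal. Let $\theta$ be their common value, and let $h=k^{-3}w_1^{1/(1+\beta)}$. Condition \eqref{hcond} holds by \eqref{P3}, so Lemma~\ref{lem:late} yields
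\[
\E\cL\ge c\,k^{-3}w_1^{-\beta/(1+\beta)}=c\,k^{-3}\Big(\frac N{k^4D}\Big)^{\gamma}.
\]
Since $D\le16k^{4p+24}$, inequality \eqref{regloss} completes the proof of Theorem~\ref{thm:main}.

\paragraph{The lower bound in Regime II.}
We claim that $\E\cL\ge cD^{1/8}/k^2$. We may assume $\E\cL\le D^{1/8}$. In this regime
\[
w_0n_0=k^4N^qD^{-q-1/4}\ge N^{q-2\varepsilon},\qquad q-2\varepsilon>\max\{\kappa,\tfrac12\}.
\]
If $\Dev(\pi)\le T^\kappa$, the first route applies. If $\Mis(\pi)\le T^\kappa$, then \eqref{track1} gives the first half of \eqref{route2}, and \eqref{track2} with \eqref{P3} gives the second half. Thus \eqref{noreserve} holds.

Take $h=D^{1/8}/\sqrt{n_*}$ and $\theta=D^{1/8}\theta_{n_*}$. We check the three parts of \eqref{hcond}.
\begin{itemize}
\item Since $\varepsilon<\gamma$ and $w_1\ge N^{-1/2}$, we have $h=D^{5/8}N^{-1/2}\le k^{-3}N^{\gamma-1/2}\le k^{-3}w_1^{1/(1+\beta)}$.
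\item By \eqref{P3}, $\theta w_0w_1n_0=k^5D^{-1/8}\le1/k$.
\item If $\ell\le n_*D^{-1/4}$, then $h\theta_\ell\le h\sqrt\ell\,\chi_\ell\le\chi_\ell$ by \eqref{P2}. Otherwise $\theta_\ell=\theta_{n_*}(n_*/\ell)^{q-1/2}\le\theta$.
\end{itemize}
Lemma~\ref{lem:late} now gives $\E\cL\ge ch/w_1=cD^{1/8}/k^2$, as claimed. By \eqref{regloss}, Theorem~\ref{thm:many} holds with $\alpha=\varepsilon/9$. \qed

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take $F$ from Lemma~\ref{lem:exist}(b). The vector $\bd=\E[\ba\,\II\{r>\frac12\}]$ is the same for all its levels. The proof above applies to every $T\in[2^k,2^{k+1})$ for which $k$ is large and $F$ contains level $k$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The worst-case guarantee of \CE{} on gap-free distributions cannot be strengthened to near-optimality on each instance, and replacing \CE{} by \RAMS{} does not help. Both relaxations miss the same effect. Spare inventory lets an online policy react to late randomness, and neither the fluid problem nor a clairvoyant ever has to react.

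Two questions remain open. Our construction needs one direction for the reserve and another for the imbalance, and we do not know whether \RAMS{} is near-optimal on every instance with a single resource. It would also be useful to find a policy, simpler than dynamic programming, that is near-optimal on every instance with several resources. By Theorem~\ref{thm:many}, such a policy must sometimes overrule the hindsight optimum $T^\kappa$ times, with $\kappa$ arbitrarily close to $1$.

\appendix

\section{Proofs of Lemma~\ref{lem:policies} and Proposition~\ref{prop:converse}}\label{app:mis}

\begin{proof}[Proof of Lemma~\ref{lem:policies}]
The claims on \CE{} and the Bayes Selector follow from Definition~\ref{def:mis} and $\delta^2<\frac12$. The last claim follows from $\Mis(\pi)\le\sum_t\PP(x_t\ne\xce_t)$.

For \RAMS, note that $0\le\Delta_t\le3$. Indeed, reducing a solution by three units of accepted requests, or to zero if it has fewer, makes room for $\ba_t$. Fix a clear-cut request and let $U=(2\xce_t-1)(r_t-\Delta_t)\ge-3$. Then $\E_t(\delta-U)^+\le4\delta^2$. \RAMS{} can differ from \CE{} only if the simulated average of $U$ is non-positive, which forces the average of $(\delta-U)^+$ to be at least $\delta$. By Markov's inequality this has probability at most $4\delta$, for any $K_t\le\infty$. So $\Mis\le4T\delta\le1$.
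\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
As in \citet{VB}, the regret telescopes:
\[
\Reg(\pi)=\sum_{t=1}^T\E R_t,\qquad R_t\triangleq V_{t-1}(\bb_{t-1})-r_tx_t-V_t(\bb_t)\ge0 .
\]
If request $t$ fits, then $V_{t-1}(\bb_{t-1})\ge\max\{V_t(\bb_{t-1}),\,r_t+V_t(\bb_{t-1}-\ba_t)\}$. Hence $R_t\ge(r_t-\Delta_t)^+$ after a rejection and $R_t\ge(\Delta_t-r_t)^+$ after an acceptance.

Let $M_t$ be the least median of $\Delta_t$ under $\PP_t$. It depends only on $(\bb_{t-1},\ba_t)$. If a rejection is a deliberate mistake, then $\PP_t(\Delta_t<r_t)>\frac12$. So $M_t<r_t$ and $\E_tR_t\ge|r_t-M_t|/2$. The same bound holds for a deliberate acceptance, by symmetry. For $x>0$, we count separately the periods with $|r_t-M_t|\le x$ and obtain
\[
\Mis(\pi)\le c_\nu(2x)^\nu T+2\Reg(\pi)/x .
\]
Take $x=(\Reg(\pi)/T)^{1/(1+\nu)}$, or let $x\downarrow0$ if the regret is zero.
\end{proof}

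\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Let $G$ be a law on $[0,1]$ with bounded density and with $G(I)\ge c|I|^{1+\beta}$ for all intervals $I\subseteq[0,1]$. Take a set of levels $k\ge k_0$ with centers $\rho_k$, where $k_0$ is large. For each block $(z,J,\omega)$ of each level $k$, create a component of weight $k^{-3}$ with tilt $z$ and reward law
\[
(1-k^3\omega)\,G+k^3\omega\,\mathrm{Unif}(J).
\]
These weights sum to at most $\sum_{k\ge k_0}4k^{-2}\le\frac12$. Give the remaining weight to a component with tilt $\frac12$ and reward law $G$. Let $F$ be the resulting mixture.

By \eqref{P1}, $k^3\omega\le\min\{\frac12,|J|^\nu\}$. So each component gives an interval $I$ probability at least $G(I)/2$, and at most
\[
G(I)+|J|^\nu\min\{1,|I|/|J|\}\le C|I|^\nu .
\]
The tilts accumulate only at $0$, so every point in the support of $\ba$ is an atom. The conditional law of $r$ given $\ba$ is a mixture of component laws, and Assumption~\ref{ass} follows. Note that $F$ is the sum of all the blocks and a measure whose reward marginal is at most $G$.

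\textbf{Part (a).} Use all levels $k\ge k_0$, with $\rho_k=\frac12-\frac1k$. The windows $[\rho_k-k^{-3},\rho_k+k^{-3}]$ are disjoint. Let $\phi(r)=(k^3|r-\rho_k|)^\beta$ on the $k$-th window and $\phi(r)=1$ outside the windows. Let $G$ have density proportional to $\phi$. For large $k_0$, this density lies between $\phi$ and $2\phi$, and $G$ gives mass at least $\frac14$ to each side of every $\rho_k$.

To check the lower bound on $G(I)$, split $I$ into at most two end pieces, each inside a window, and a middle piece that contains the interior of every window whose interior it meets. One piece $I'$ has length at least $|I|/3$. If it is the middle piece, then $\int_{I'}\phi\ge|I'|/(1+\beta)$. If it lies in window $k$, then
\[
\int_{I'}\phi\ge\int_{I'}|r-\rho_k|^\beta\,dr\ge\frac{2(|I'|/2)^{1+\beta}}{1+\beta}.
\]
Finally, the blocks of other levels miss window $k$, and $G(|r-\rho_k|\le x)\le4k^{3\beta}x^{1+\beta}$ for $x\le k^{-3}$. So $F$ contains level $k$ at $\rho_k$.

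\textbf{Part (b).} Let $\rho_k=\frac12$, and let $G$ have density $(1+\beta)|1-2r|^\beta$. Then $G(|r-\frac12|\le x)=(2x)^{1+\beta}$. Choose the levels inductively, growing so fast that two conditions hold for each chosen $k$. The finitely many blocks of earlier levels lie at distance more than $k^{-3}$ from $\frac12$, and the components of later levels have total weight at most $2^{-k}$. Then \eqref{thin} and the other requirements of Definition~\ref{def:level} hold for every chosen level. \qed

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\paragraph{The planned reserve.}
Let $n$ be the number of periods that remain, including the current one. Define the planned release of reserve by
\[
g_n=\begin{cases}
0,&n\le\underline n,\\
u_\ell,&\ell/2<n\le\ell,\quad\underline n<\ell\le n_*,\\
-\sigma_{n_*}/(T-n_*),&n_*<n\le T,
\end{cases}
\qquad\text{where }\sigma_n\triangleq\sum_{j\le n}g_j .
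\]
Then $\sigma_n\ge0$ and $\sigma_T=\sigma_{\underline n}=0$. Also $\sigma_{n_*}=\frac A2\sum_\ell\ell^q\le2An_*^q$, so $|g_n|\le4w_0/k$ for $n>n_*$. The normalized tracking error is
\[
\bZ_n\triangleq\frac1n\big(S_{T-n}-\sigma_n,\ Y_{T-n}\big).
\]

\paragraph{The policy.}
The policy \emph{stops}, and rejects everything from then on, as soon as $n=\underline n$ or $\|\bZ_n\|_\infty>k/\sqrt n$. Before it stops, each resource has inventory at least $n/16-2k\sqrt n\ge\frac32$, so every request fits. The policy then modifies the decision $\bar x_t$ so that
\begin{equation}\label{target}
\E\big[e_t\,(1,z_t)\mid\cH_{t-1}\big]=(\hat s,\hat y)\triangleq(g_n,0)+\bZ_n .
\end{equation}
By randomizing, it can reverse $\bar x_t$ with any probability up to the mass of a block, using only requests with that block's tilt and reward interval.

\textbf{Phase 1: $n>n_*$.} Change the accepted mass of tilt $\frac12$ by $2\hat y$ and that of tilt $0$ by $\hat s-2\hat y$. A positive change accepts marginal requests below $\rho$, and a negative change rejects marginal requests above $\rho$. This achieves \eqref{target}. It is possible because $k/\sqrt n\le w_1/k$, which gives $|2\hat y|\le w_1$ and $|\hat s-2\hat y|\le7w_0/k\le w_0$. The expected contribution to $\cL_0$ is at most $2\eta_0|g_n|+10\eta_1k/\sqrt n$. Over the phase this sums to at most
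\[
2\eta_0\sigma_{n_*}+20\eta_1k\sqrt T\le4AB+30kB .
\]

\textbf{Phase 2: $\underline n<n\le n_*$.} Let $\ell/2<n\le\ell$. Accept the additional masses $\frac12(\hat s\pm\hat y/\theta_\ell)$ from the two steering blocks of index $\ell$, with tilts $\pm\theta_\ell$. This achieves \eqref{target}. Since $u_\ell\theta_\ell=k^2/\sqrt\ell$, we have $\|\bZ_n\|_\infty\le\sqrt2\,u_\ell\theta_\ell/k$, so both masses lie in $[0,u_\ell]$. The expected contribution to $\cL_0$ is at most $4\chi_\ell u_\ell=4AB/\ell$. Over the phase this sums to at most $2kAB$.

\paragraph{Analysis.}
By \eqref{target}, before the policy stops,
\[
\bZ_{n-1}=\bZ_n-\frac1{n-1}\Big(x_t(1,z_t)-\E[x_t(1,z_t)\mid\cH_{t-1}]\Big).
\]
So $\bZ$, frozen when the policy stops, is a martingale as $n$ decreases. In each coordinate, its step from $n$ to $n-1$ has size at most $1/(n-1)$. We have $\|\bZ_T\|_\infty\le T^{-1/2}$ and $\sum_{j\ge n}j^{-2}\le2/n$. The Azuma--Hoeffding inequality and a union bound give
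\[
\PP\big(\|\bZ_n\|_\infty>k/\sqrt n\ \text{ for some }n\in[\underline n,T]\big)\le4Te^{-(k-1)^2/4}\le1/T .
\]
Since $\cL\le2T$ always, this event contributes at most $2$ to $\E\cL$. Outside it, the policy stops at $n=\underline n$ with stock at most $\underline n+k\sqrt{\underline n}$. The last $\underline n$ periods and the leftover stock then cost at most $2\underline n$. In total, $\E\cL\le C(kAB+\underline n)\le C\underline n$. \qed

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Condition on $\cH_{t-1}$. Put $n=T-t\ge n_0$ and $\zeta=k^2/\sqrt n$. By \eqref{P1}, $\zeta\le w_1/4$. Each resource has inventory at least $n_0/16-w_0n_0/4\ge\frac32$, so every request fits.

\textbf{Step 1. Coordinates.} Express consumption vectors in the basis $\ba(0),\ba(\frac12)$, with coordinates indexed by $i\in\{0,1\}$. Then $\ba(z)$ has coordinates $\bpsi(z)=(1-2z,\,2z)$. Describe a dual vector $\bl$ by $\mu_i=\ba(i/2)^\top\bl$, so that $\ba(z)^\top\bl=\bpsi(z)^\top\bmu$. Let $\bc$ and $\bc^\star$ be the coordinates of $\bb_{t-1}/n$ and $\bd$. Since $\bb_{t-1}=(n+1)\bd+\bX_{t-1}$, and $\bX_{t-1}$ has coordinates $(S_{t-1}-2Y_{t-1},\,2Y_{t-1})$, the definition of $\cT$ gives $|c_i-c_i^\star|\le w_i/2$.

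\textbf{Step 2. A box of prices.} For $v\in[0,1]$ define
\[
\varphi_{i,v}(z,r)=\begin{cases}\II\{r>v\},&z=i/2,\\ \psi_i(z)\,\II\{r>\rho\},&z\ne i/2.\end{cases}
\]
We write $P\varphi$ for the integral of $\varphi$ under a measure $P$. The map $v\mapsto F\varphi_{i,v}$ is continuous and decreasing. It equals $c_i^\star$ at $v=\rho$, and the marginal blocks make it change by at least $w_i$ between $\rho$ and each of $\rho\pm2\eta_i$. Hence there are $\mu_i^-<\mu_i^+$ in $[\rho-2\eta_i,\rho+2\eta_i]$ with
\begin{equation}\label{box}
F\varphi_{i,\mu_i^\pm}=c_i\mp\zeta,\qquad\text{and so}\qquad F\big(z=i/2,\ \mu_i^-\le r\le\mu_i^+\big)=2\zeta .
\end{equation}
Let $\cB=[\mu_0^-,\mu_0^+]\times[\mu_1^-,\mu_1^+]$. Every $\bmu\in\cB$ corresponds to a vector $\bl$ with both entries at least $\frac1{10}$, and satisfies
\begin{equation}\label{price}
|\bpsi(z)^\top\bmu-\rho|\le2\eta_0+8|z|\eta_1 .
\end{equation}
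Define the set of requests
\[
\cN=\big\{z\notin\{0,\tfrac12\},\ |r-\rho|\le7\eta_0+8|z|\eta_1\big\}.
\]
By \eqref{P2}, it meets no block of level $k$. So \eqref{thin} and $\beta>0$ give
\[
F(\cN)\le4k^{3\beta}(11\eta_1)^{1+\beta}+1/N\le T^{-1/2}\le\zeta/k^2 .
\]

Let $P_n$ be the empirical law of the $n$ requests after period $t$. Let $\cG$ be the event that none of their rewards equals any $\mu_i^\pm$, and that $|P_n\varphi-F\varphi|\le\zeta/10$ for the four functions $\varphi_{i,\mu_i^\pm}$ and for $\II_\cN$. Each of these functions takes values in an interval of length $2$. By Hoeffding's inequality, $\PP(\cG^c)\le10e^{-k^4/200}\le\delta^2$. The event $\cG$ does not depend on request $t$.

\textbf{Step 3. All dual solutions lie in the box.} Let $P$ be either $F$, or $P_n$ on the event $\cG$. Let $\|\bc'-\bc\|_\infty\le2/n$, and consider the convex function
\[
\Phi(\bmu)=\bmu^\top\bc'+P\big(r-\bpsi(z)^\top\bmu\big)^+ .
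\]
Fix a point of $\cB$ with $\mu_i=\mu_i^\pm$, and consider the two one-sided partial derivatives in $\mu_i$. A request of tilt $i/2$ contributes $-\II\{r>\mu_i^\pm\}$ to them. A request of tilt $(1-i)/2$ contributes nothing, because $\psi_i=0$. By \eqref{price}, any other request outside $\cN$ contributes $-\psi_i(z)\II\{r>\rho\}$. So both derivatives are within $2P(\cN)$ of $c_i'-P\varphi_{i,\mu_i^\pm}$. By \eqref{box}, their distance from $\pm\zeta$ is at most
\[
\frac2n+\frac\zeta{10}+2\Big(\frac\zeta{10}+\frac\zeta{k^2}\Big)\le\frac\zeta2 .
\]
Thus from any boundary point of $\cB$ one can strictly decrease $\Phi$ while staying in $\cB$. A minimizer of $\Phi$ over $\cB$ is therefore interior, and by convexity it is a global minimizer. The set of global minimizers is convex and avoids the boundary of $\cB$, so it lies inside $\cB$. These points have $\bl>0$, so they are also exactly the minimizers subject to $\bl\ge0$.

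\textbf{Step 4. Conclusion.} Apply Step~3 with $P=F$ and $\bc'=\bc$. The \CE{} price vector lies in $\cB$, and the gradient of the fluid dual objective vanishes there. This is part (i).

On $\cG$, apply Step~3 to the hindsight problems with capacities $\bb_{t-1}$ and $\bb_{t-1}-\ba_t$. Their dual solutions $\bl$ and $\bl'$ correspond to points of $\cB$, and duality gives $\ba_t^\top\bl\le\Delta_t\le\ba_t^\top\bl'$. If $z_t=i/2$, then $\Delta_t$ and the \CE{} threshold both lie in $[\mu_i^-,\mu_i^+]$. Such a request is clear-cut unless $r_t\in[\mu_i^--\delta,\mu_i^++\delta]$. For any other tilt, both numbers lie within $2\eta_0+8|z_t|\eta_1$ of $\rho$. Since $\delta\le\eta_0$, such a request is clear-cut unless it lies in $\cN$. The exceptions have total probability at most $4\zeta+2c_\nu\delta^\nu+F(\cN)\le6\zeta$. This is part (ii). \qed

\section{Binary Hindsight Problems}\label{app:integer}

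We prove Remark~\ref{rmk:integer}. Let $\hat\Delta_t$ be defined like $\Delta_t$, but with $x_j\in\{0,1\}$. Again $0\le\hat\Delta_t\le3$, so the proof of Lemma~\ref{lem:policies} is unchanged. The proof of Theorem~\ref{thm:main} uses $\Delta_t$ only through Lemma~\ref{lem:conc}(ii). We keep the notation of Appendix~\ref{app:conc}. In Regime~I we have $\eta_0=\eta_1$, and we call this value $\eta$. It suffices to show that, on $\cG$,
\begin{equation}\label{int}
\hat\Delta_t\in[\mu_i^-,\mu_i^+]\ \text{ if }z_t=i/2,\qquad|\hat\Delta_t-\rho|\le6\eta\ \text{ if }z_t\notin\{0,\tfrac12\}.
\end{equation}
Indeed, Step~4 then goes through with the same exceptional requests.

Fix the capacity $\bb_{t-1}$ or $\bb_{t-1}-\ba_t$. Let $(x_j)_{j>t}$ be an optimal binary solution, $\bb'$ its unused capacity, and $\bl$ an optimal dual solution of the LP. A basic LP solution has at most two fractional entries, so the LP and binary values differ by at most $2$. Written out, this says
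\[
\bl^\top\bb'+\sum_{j>t}|r_j-\ba_j^\top\bl|\,\big|x_j-\II\{r_j>\ba_j^\top\bl\}\big|\le2 .
\]
By Step~3, $\|\bb'\|_\infty\le20$. By \eqref{price}, among the requests outside $\cN$ with tilt other than $0$ and $\frac12$, at most $1/\eta$ have $x_j\ne\bar x_j$. Let $Q_i$ be the number of accepted requests of tilt $i/2$. Taking the $i$-th coordinate of the total consumption gives
\[
\Big|Q_i-\#\{j>t:z_j=i/2,\ r_j>\mu_i^\pm\}-n\big(c_i-P_n\varphi_{i,\mu_i^\pm}\big)\Big|\le C+\frac2\eta+2nP_n(\cN).
\]
Since $B\ge D$, we have $1/\eta\le\sqrt{n_0}\le n\zeta/k^2$. So $Q_i-\#\{j>t:z_j=i/2,\ r_j>\mu_i^\pm\}$ is within $n\zeta/2$ of $\pm n\zeta$. An optimal solution takes the highest rewards within each tilt. Hence, among the requests of tilt $i/2$ with rewards in $[\mu_i^-,\mu_i^+]$, it accepts at least two and rejects at least two. We use only such requests in the exchanges below.

Suppose $z_t=i/2$. Removing one request of this tilt from the solution for $\bb_{t-1}$ shows that $\hat\Delta_t\le\mu_i^+$. Adding one to the solution for $\bb_{t-1}-\ba_t$ shows that $\hat\Delta_t\ge\mu_i^-$.

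Suppose $z_t\notin\{0,\frac12\}$. Since $\ba(-\frac12)=2\ba(0)-\ba(\frac12)$, we can remove or add the net consumption $\ba(z')$ for any $z'\in\{-\frac12,0,\frac12\}$. The net reward removed or added is within $6\eta$ of $\rho$. Let $(s,y)$ be the unused stock and imbalance of the solution being modified. By the parity condition, $s\in\frac12+\mathbb Z$, so $s\ge\max\{|y|,\frac12\}$.

Remove $\ba(z')$ from the solution for $\bb_{t-1}$ and lower the capacity by $\ba_t$. This leaves $(s,\,y+z'-z_t)$. We can choose $z'$ with $|z'-z_t|\le\frac12$ and $y(z'-z_t)\le0$. Then $|y+z'-z_t|\le s$, so the new solution is feasible and $\hat\Delta_t\le\rho+6\eta$. In the same way, adding a suitable $\ba(z')$ to the solution for $\bb_{t-1}-\ba_t$ gives $\hat\Delta_t\ge\rho-6\eta$. This proves \eqref{int}. \qed

\end{document}
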